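\documentclass[11pt]{article}

\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ci}[3]{#1 \bot #2 \vert #3}

\begin{document}
\pagestyle{headings}

\title{\textbf{Haar Measures and the Transport of Probability Potentials on Families of Compatible Frames}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probability potentials on a family of compatible frames (f.c.f) form an information algebra if they are transported by maximization, but not if they are transported by summation. We ask whether summation can be repaired. It is shown that a finite f.c.f admits an additive transport, or even just a strictly monotone one, exactly if it has a Haar measure. This is a positive distribution which turns every conditional independence between frames into a stochastic one. Every commutative f.c.f, that is, every lattice of commuting partitions, is shown to have a canonical Haar measure, and in the finite case its Haar measures form a product of open simplices. Without commutativity, three generating frames suffice to make the existence problem complete for the existential theory of the reals, and the Haar measures can have the homotopy type of any real algebraic set defined over the rationals. Finally, on the family of all partitions of a finite set with at least five elements, maximization is the only monotone transport.
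\end{abstract}

\tableofcontents

\section{Introduction}

Local computation with probabilities rests on two operations, the multiplication of potentials and the summation over variables \citep{shenoyshafer90}. \citet{kohlas18} carries these operations over to families of compatible frames (f.c.f), which go back to \citet{shafer76}. The appropriate axioms on an f.c.f are those of an information algebra \citep{kohlas17}, where information can be transported from any frame to any other one. Kohlas finds that probability potentials with summation violate these axioms, even on commutative families, whereas the same potentials with maximization satisfy them on every family.

Is this a defect of summation, or is it forced by the frames? We keep the potentials and their multiplication and ask on which families \textit{some} transport of a probabilistic kind makes them an information algebra. In a multivariate model it is enough to replace sums by averages. For general families the question does not seem to have been considered. It is made precise in Section \ref{sec:frames}.

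In Section \ref{sec:haar} the question is reduced to the existence of a positive distribution under which all conditional independences of the family hold stochastically. We call this a Haar measure. For additive transports the reduction is elementary. But it holds also if we only ask that the total weight of a positive potential grows strictly with each of its values. Here we use the theory of separable utility functions \citep{debreu60,gorman68}. Related representation theorems for consistent nonlinear conditional expectations are due to \citet{kupper09} and \citet{berton24}. In our setting no measure is given in advance, and consistency is available only for the frames of the family.

Section \ref{sec:comm} contains the main positive result: every commutative f.c.f has a Haar measure, and all such measures can be described. Earlier work deals with the case where the \textit{uniform} distribution is a Haar measure. This is orthogonality of partitions in the design of experiments \citep{tjur84,bailey96}. The same condition governs the complexity of counting constraint satisfaction problems, where it is known to be strictly stronger than commutativity \citep{bulatov13,dyer13}. Our theorem says that a change of measure always closes this gap. Lattices of stochastically commuting $\sigma$-algebras were studied by \citet{yan99} as a counterpart of lattices of commuting equivalence relations; it follows here that on a finite set each lattice of the second kind is one of the first kind. The factorization we obtain is an analogue for modular lattices of the one \citet{andersson93} give for distributive lattices of sets of Gaussian variables.

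General families are treated in Section \ref{sec:general}. It is known that qualitative and stochastic conditional independence obey different laws \citep{studeny92}. There are also relations with the qualitative no-signalling property which support no distribution with the stochastic one \citep{abramsky13,abramsky21}; that obstruction can be detected by linear programming. We show that already three frames can impose an arbitrary system of polynomial equations, whereas two frames impose no obstruction at all. This is a universality theorem in the tradition of \citet{mnev88}; see \citet{boege22} for results of this kind on Gaussian conditional independence. The closest construction known to us is that of \citet{deloera06}, who encode linear programs in three-way tables with prescribed margins. Finally, we show that on the family of all partitions the max/product algebra of \citet{kohlas18} has no monotone alternative.

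\section{Frames, Potentials and Transport} \label{sec:frames}

\subsection{Compatible Frames}

Families of frames are assumed to be finite, except in Theorem \ref{th:algebra}. A finite f.c.f has a finest frame $U$, and each of its frames can be identified with a partition of $U$. So we may use the following description.

An \textit{f.c.f} is a set $\F$ of partitions, called frames, of a finite nonempty set $U$. It contains the partition $\E$ with one block and the partition into singletons, which is again denoted by $U$. It is closed under the join $\Theta \vee \Lambda$, whose blocks are the nonempty intersections of a block of $\Theta$ with a block of $\Lambda$. We write $\Lambda \leq \Theta$ if $\Theta$ is finer than $\Lambda$, and $[u]_\Theta$ for the block of $\Theta$ containing $u$. The family is \textit{generated} by some frames if it consists of their joins and $\E$.

Consider frames $\Theta_1,\Theta_2,\Lambda$ and a block $B$ of $\Lambda$. We call the blocks of $\Theta_1 \vee \Lambda$ inside $B$ the \textit{rows} of $B$, and the blocks of $\Theta_2 \vee \Lambda$ inside $B$ its \textit{columns}. \textit{Conditional independence} $\ci{\Theta_1}{\Theta_2}{\Lambda}$ means that, in every block of $\Lambda$, every row intersects every column. This relation is symmetric, it does not change if $\Theta_i$ is replaced by $\Theta_i \vee \Lambda$, and it holds whenever $\Theta_2 \leq \Lambda$.

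\subsection{Transport Operations}

A \textit{potential} $p$ with domain $d(p) = \Theta$ is a nonnegative real function on the frame $\Theta$. We read it also as a function on $U$ which is constant on the blocks of $\Theta$. The combination $p_1 \cdot p_2$ is the pointwise product, with domain $d(p_1) \vee d(p_2)$. The constant $1$ with domain $\Lambda$ is denoted by $\mathbf{1}_\Lambda$, and the indicator function of a set $S \subseteq U$ by $\chi_S$.

\begin{definition} \textit{Transport:}
A transport on $\F$ assigns to each potential $p$ and each frame $\Lambda$ a potential $t_\Lambda(p)$ with domain $\Lambda$, such that
\begin{description}
\item[A3] $t_\Lambda(p) = 0$ if and only if $p = 0$, and $t_{d(p) \vee \Lambda}(p) = p \cdot \mathbf{1}_\Lambda$,
\item[A4] $t_{\Theta_2}(p) = t_{\Theta_2}(t_\Lambda(p))$ if $\ci{\Theta_1}{\Theta_2}{\Lambda}$ and $d(p) = \Theta_1$,
\item[A5] $t_\Lambda(p_1 \cdot p_2) = t_\Lambda(p_1) \cdot t_\Lambda(p_2)$ if $\ci{\Theta_1}{\Theta_2}{\Lambda}$ and $d(p_i) = \Theta_i$,
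\item[A6] $t_{d(p)}(p) = p$.
\end{description}
\end{definition}

The numbering is that of \citet[Section 4.2]{kohlas18}. His remaining axioms hold automatically. So a transport is exactly an operation which makes the potentials an information algebra. Summation over compatible elements is not a transport if $|U| > 1$: it takes $\mathbf{1}_\E$ to $\mathbf{1}_U$ and then back to $|U| \cdot \mathbf{1}_\E$, contrary to A4 and A6.

Since $\ci{d(p)}{\Lambda}{U}$, axioms A4 and A3 give $t_\Lambda(p) = t_\Lambda(p \cdot \mathbf{1}_U)$. Thus $t_\Lambda(p)$ depends only on $p$ as a function on $U$, and from now on we treat potentials as such functions. A transport is called
\begin{enumerate}
\item \textit{additive}, if always $t_\Lambda(p+q) = t_\Lambda(p) + t_\Lambda(q)$,
\item \textit{monotone}, if $p \leq q$ implies $t_\Lambda(p) \leq t_\Lambda(q)$,
\item \textit{strictly monotone}, if $t_\E(p) < t_\E(q)$ whenever $p$ is everywhere positive, $p \leq q$ and $p \neq q$.
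\end{enumerate}
By A3, an additive transport has both of the other properties. Maximization, $t_\Lambda(p)(B) = \max_{u \in B} p(u)$, is a monotone transport on every f.c.f \citep[Section 7.1]{kohlas18}. It is not strictly monotone if $|U| > 1$.

\begin{lemma} \label{le:basic}
Let $t$ be a transport and $B$ a block of a frame $\Lambda$.
\begin{enumerate}
\item $t_\Lambda(p \cdot q) = t_\Lambda(p) \cdot q$ if $q$ is constant on the blocks of $\Lambda$. In particular, $t_\Lambda(cp) = c\,t_\Lambda(p)$ for $c \geq 0$.
\item The value $t_\Lambda(p)(B)$ depends only on the restriction of $p$ to $B$. It equals $c$ if $p = c$ on $B$, and it is positive unless $p$ vanishes on $B$.
\item If $\Lambda \leq \Theta$, then $t_\Lambda(p) = t_\Lambda(t_\Theta(p))$.
\end{enumerate}
\end{lemma}

\begin{proof}
1.) Apply A5 to $\ci{U}{\Lambda}{\Lambda}$ and use A6.

2.) By item 1 we have $t_\Lambda(p) \cdot \chi_B = t_\Lambda(p \cdot \chi_B)$. Now use A6 and A3.

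3.) Apply A4 to $\ci{U}{\Lambda}{\Theta}$.
\end{proof}

\section{Haar Measures} \label{sec:haar}

\subsection{Additive Transport}

\begin{definition} \textit{Haar Measure:}
A Haar measure of $\F$ is a probability distribution $\mu$ on $U$, positive at every point, such that whenever $\ci{\Theta_1}{\Theta_2}{\Lambda}$ in $\F$,
\begin{equation} \label{eq:haar}
\mu(R \cap C)\,\mu(B) = \mu(R)\,\mu(C)
\end{equation}
for all blocks $B$ of $\Lambda$ and all rows $R$ and columns $C$ of $B$.
\end{definition}

Condition (\ref{eq:haar}) is stochastic conditional independence. It is void if $B$ has only one row or only one column. The name is suggested by the following example.

\begin{example} \textit{Groups:}
Let $G$ be a finite group, and let $\F$ be generated by the partitions of $U = G \times G$ according to the values of $x$, of $y$ and of $xy$. Any two of these are independent given $\E$. So under a Haar measure $x$ and $y$ are independent, and the distribution of $gy$ is the same for all $g \in G$. Hence $y$ is uniformly distributed, and similarly so is $x$. The uniform distribution is the only Haar measure.
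\end{example}

\begin{theorem} \label{th:additive}
The formula
\begin{equation} \label{eq:mean}
t_\Lambda(p)(B) = \frac{1}{\mu(B)} \sum_{u \in B} \mu(u) p(u), \qquad B \in \Lambda,
\end{equation}
defines a bijection between the Haar measures of $\F$ and the additive transports on $\F$.
\end{theorem}

\begin{proof}
Let $\mu$ be a Haar measure. Additivity, A3 and A6 are clear. Assume $\ci{\Theta_1}{\Theta_2}{\Lambda}$ and $d(p_i) = \Theta_i$. In a block $B$ of $\Lambda$, the potential $p_1$ is constant on rows and $p_2$ is constant on columns, so (\ref{eq:haar}) gives A5. Further, by (\ref{eq:haar}) the mean of $p_1$ over a column of $B$ equals its mean over $B$. Every block of $\Theta_2$ is a disjoint union of columns of blocks of $\Lambda$. Therefore $p_1$ and $t_\Lambda(p_1)$ have the same mean over it, which is A4. The measure is recovered as $\mu(u) = t_\E(\chi_{\{u\}})$.

Conversely, let $t$ be additive and define $\mu$ by this last formula. By Lemma \ref{le:basic}, $\mu$ is a positive probability distribution and $t_\E(p) = \sum_u \mu(u)p(u)$. By the same lemma,
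\[
t_\E(p \cdot \chi_B) = t_\E(t_\Lambda(p) \cdot \chi_B) = \mu(B)\, t_\Lambda(p)(B),
\]
which is (\ref{eq:mean}). Finally, A5 for the frames $\Theta_1 \vee \Lambda$, $\Theta_2 \vee \Lambda$ and the potentials $\chi_R$, $\chi_C$ gives (\ref{eq:haar}).
\end{proof}

\subsection{Strictly Monotone Transport}

One might hope to do better with nonlinear operations. We show that they are available on no further families. For this we need three known results.

Let $M : (0,\infty)^U \rightarrow \mathbb{R}$ be continuous and strictly increasing in each variable. For a nonempty set $S \subseteq U$ write the arguments of $M$ as $(x,z)$, where $x$ collects the coordinates in $S$. The set $S$ is \textit{separable} if the validity of $M(x,z) \leq M(x',z)$ never depends on $z$. The singletons and $U$ are separable. Two sets \textit{overlap} if they intersect and neither contains the other.

\begin{description}
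\item[S1] \citep[Theorem 1]{gorman68} If two separable sets overlap, then their union, their intersection, their two differences and their symmetric difference are separable.
\item[S2] \citep{chein81} Consider a family of nonempty subsets of $U$ which contains $U$ and the singletons and has the closure property S1. Call a member a \textit{node} if it overlaps no member. The nodes form a tree under inclusion, in which the children of an inner node partition it. If a member $S$ is not a node, and $N(S)$ is the smallest node containing it, then $S$ is a union of children of $N(S)$, and all nonempty unions of children of $N(S)$ are members.
\item[S3] \citep{debreu60} Let $G : (0,\infty)^k \rightarrow \mathbb{R}$, $k \geq 3$, be continuous and strictly increasing in each variable, and let all nonempty sets of variables be separable for $G$. Then there are continuous functions $g_1,\ldots,g_k$ such that $G(x)$ is a strictly increasing function of $\sum_i g_i(x_i)$. Any other such functions are of the form $a g_i + b_i$, with a common $a > 0$.
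\end{description}
We call the nodes $N(S)$ occurring in S2 \textit{complete}. They have at least three children, since $S$ is neither a child nor the whole node.

\begin{theorem} \label{th:strict}
The following statements about $\F$ are equivalent:
\begin{enumerate}
\item $\F$ has a Haar measure,
\item there is an additive transport on $\F$,
\item there is a strictly monotone transport on $\F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Only $(3) \Rightarrow (1)$ remains to be shown. Let $t$ be strictly monotone and put $M(p) = t_\E(p)$ for positive $p$. This function is strictly increasing and satisfies $M(cp) = cM(p)$. It is continuous, since $c^{-1}p \leq q \leq cp$ implies $c^{-1}M(p) \leq M(q) \leq cM(p)$. If $B$ is a block of a frame $\Lambda$, then items 2 and 3 of Lemma \ref{le:basic} show that
\begin{equation} \label{eq:replace}
M(p) \text{ does not change if } p \text{ is replaced on } B \text{ by the constant } t_\Lambda(p)(B).
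\end{equation}
This constant is positive and depends only on the values of $p$ on $B$. So two potentials which agree outside $B$ are ordered by $M$ as their constants are ordered. Hence every block of every frame is separable. We apply S1 and S2 to the family of all separable sets.

Consider a complete node $N$ with children $N_1,\ldots,N_k$. For $x \in (0,\infty)^k$ let $p_x$ be equal to $x_i$ on $N_i$ and to $1$ outside $N$. Then S3 applies to $G(x) = M(p_x)$. The functions $g_i$ are strictly increasing, and we may assume $g_i(1) = 0$. Since $M$ is homogeneous and $N$ is separable, $G(x) \leq G(y)$ is equivalent to $G(sx) \leq G(sy)$ for every $s > 0$. We now follow a classical argument \citep{bergson36}. By the uniqueness in S3,
\[
g_i(sr) = a(s) g_i(r) + g_i(s) \qquad \text{for all } r,s > 0,
\]
where $a(s)$ does not depend on $i$. Exchanging $r$ and $s$ gives $(a(s)-1)g_i(r) = (a(r)-1)g_i(s)$. If $a(s) \neq 1$ for some $s$, then all $g_i$ are multiples of the function $a - 1$. Otherwise, being continuous, they are all multiples of the logarithm. In both cases
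\[
g_i = w_i\, g, \qquad w_i > 0, \qquad w_1 + \cdots + w_k = 1,
\]
where $g = g_1 + \cdots + g_k$ is strictly increasing and $g(1) = 0$.

Define $\mu$ by passing the mass $1$ down the tree from its root $U$. At a complete node put $\mu(N_i) = w_i\,\mu(N)$, and at any other inner node divide the mass equally among the children. This gives a positive probability distribution on $U$.

Assume $\ci{\Theta_1}{\Theta_2}{\Lambda}$, without loss of generality with $\Lambda \leq \Theta_1,\Theta_2$. Let $B$ be a block of $\Lambda$ with at least two rows and two columns. Then every row $R$ overlaps every column $C$, so neither is a node. The node $N(R)$ intersects $C$, is not contained in $C$ and does not overlap $C$. Hence it contains $C$, and by symmetry $N(R) = N(C)$. Thus all rows and columns, and $B$ itself, are unions of children of one complete node $N$. Let $g$ be the function belonging to $N$.

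Fix $R$ and $C$ and put $p = 1 + \chi_R$. This potential is constant on the blocks of $\Theta_1$. So A4 and Lemma \ref{le:basic} give $t_{\Theta_2}(p)(C) = t_\Lambda(p)(B)$. Call this number $c$. The potential $p$ is of the form $p_x$. By (\ref{eq:replace}), the sum $\sum_i \mu(N_i) g(x_i)$ does not change if $p$ is replaced by $c$ on $C$, or if it is replaced by $c$ on $B$. This means that
\[
\mu(C)\,g(c) = \mu(R \cap C)\,g(2), \qquad \mu(B)\,g(c) = \mu(R)\,g(2).
\]
Since $g(2) > 0$, we obtain (\ref{eq:haar}).
\end{proof}

\section{Commutative Families of Compatible Frames} \label{sec:comm}

\subsection{Steps and Colours}

A finite f.c.f is a lattice. It is \textit{commutative} if $\ci{\Theta_1}{\Theta_2}{\Theta_1 \wedge \Theta_2}$ for all its frames \citep[Section 4.3]{kohlas18}. This says that the equivalence relation of $\Theta_1 \wedge \Theta_2$ is the composition, in either order, of those of $\Theta_1$ and $\Theta_2$. Throughout this section $\F$ is commutative. Even so, plain averages need not define a transport.

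\begin{example} \label{ex:five} \textit{Five Points:}
Let $U = \{00,01,10,11,11'\}$. Let $\F$ consist of $\E$, the partitions by the first and by the second digit, their join, and $U$. This family is commutative. The uniform distribution is not a Haar measure, since $1/5 \neq (2/5)^2$.
\end{example}

A \textit{covering pair} $e = (\Lambda,\Theta)$ consists of frames $\Lambda < \Theta$ with no frame strictly between them. For covering pairs $e = (\Lambda,\Theta)$ and $e' = (\Lambda',\Theta')$ write $e \nearrow e'$ if $\Theta \wedge \Lambda' = \Lambda$ and $\Theta \vee \Lambda' = \Theta'$. Covering pairs are \textit{projective} if they are equivalent under the equivalence relation generated by $\nearrow$. A lattice of commuting equivalence relations is modular \citep{jonsson53}. So two standard facts are available, see \citet{graetzer78}:
\begin{description}
\item[L1] \textit{Transposition:} The map $\Gamma \mapsto \Gamma \vee \Theta_2$ is an isomorphism of the interval $[\Theta_1 \wedge \Theta_2,\Theta_1]$ onto $[\Theta_2,\Theta_1 \vee \Theta_2]$. It takes each covering pair $e$ to a covering pair $e'$ with $e \nearrow e'$.
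\item[L2] \textit{Jordan--H\"older:} The covering pairs of two maximal chains of an interval can be matched bijectively so that matched pairs are projective.
\end{description}

The number of parts into which a covering pair splits a block may vary from block to block. We therefore refine projectivity to a relation between blocks.

\begin{definition} \textit{Steps, Forks and Colours:}
A step is a pair $(e,\theta)$, where $e = (\Lambda,\Theta)$ is a covering pair and $\theta$ is a block of $\Theta$. For a block $\lambda$ of $\Lambda$, the steps $(e,\theta)$ with $\theta \subseteq \lambda$ form the fork of $e$ at $\lambda$. The colours are the classes of the smallest equivalence relation on steps which identifies
\begin{equation} \label{eq:colour}
(e,[u]_\Theta) \quad \text{and} \quad (e',[u]_{\Theta'})
\end{equation}
for all $u \in U$ and all $e = (\Lambda,\Theta) \nearrow e' = (\Lambda',\Theta')$.
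\end{definition}

The next lemma is the point where commutativity is used beyond modularity.

\begin{lemma} \label{le:fork}
If two forks have a colour in common, then each colour occurs equally often in both.
\end{lemma}

\begin{proof}
Every step lies in exactly one fork. So it suffices to find a colour preserving bijection between the forks of the two steps in (\ref{eq:colour}). Put $\lambda = [u]_\Lambda$ and $\lambda' = [u]_{\Lambda'} \subseteq \lambda$. By commutativity we have $\ci{\Theta}{\Lambda'}{\Lambda}$. So every block $\theta \subseteq \lambda$ of $\Theta$ intersects $\lambda'$. These intersections are exactly the blocks of $\Theta' = \Theta \vee \Lambda'$ inside $\lambda'$. Hence $(e,\theta) \mapsto (e',\theta \cap \lambda')$ is a bijection between the two forks. It preserves colours, by (\ref{eq:colour}) applied to a point of $\theta \cap \lambda'$.
\end{proof}

Call the set of colours occurring in a fork a \textit{palette}. By the lemma, the palettes partition the set of colours, and a colour $c$ occurs the same number $m_c$ of times in every fork in which it occurs. A \textit{weighting} assigns a positive weight $w(c)$ to every colour, and thus to every step, such that the weights of the steps of each fork add up to $1$. This amounts to one equation
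\begin{equation} \label{eq:simplex}
\sum_{c \in \kappa} m_c\, w(c) = 1
\end{equation}
for each palette $\kappa$, and different equations have no variable in common.

\subsection{Existence and Classification of Haar Measures}

\begin{theorem} \label{th:class}
Let $\F$ be commutative, let $\E = \Gamma_0 < \cdots < \Gamma_h = U$ be a maximal chain and $e_i = (\Gamma_{i-1},\Gamma_i)$. The formula
\begin{equation} \label{eq:product}
\mu(u) = \prod_{i=1}^h w(e_i,[u]_{\Gamma_i})
\end{equation}
does not depend on the chain and defines a homeomorphism from the weightings onto the Haar measures of $\F$. Thus the Haar measures form a nonempty product of open simplices, whose dimension is the number of colours minus the number of palettes.
\end{theorem}

\begin{proof}
Let $w$ be a weighting. For a covering pair $e = (\Lambda,\Theta)$ define a function on $U$ by $w_e(u) = w(e,[u]_\Theta)$. By (\ref{eq:colour}), projective pairs give the same function. For any $\Lambda \leq \Theta$ let $W_{\Lambda,\Theta}$ be the product of the functions $w_e$ along a maximal chain from $\Lambda$ to $\Theta$. By L2 it does not depend on the chain. It is constant on the blocks of $\Theta$, and $W_{\E,\Theta} = W_{\E,\Lambda} W_{\Lambda,\Theta}$. Formula (\ref{eq:product}) says that $\mu = W_{\E,U}$. We claim that
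\begin{equation} \label{eq:marginal}
\mu([u]_\Lambda) = W_{\E,\Lambda}(u) \qquad \text{for all } \Lambda \in \F, \ u \in U.
\end{equation}
This is true for $\Lambda = U$. If it is true for $\Theta$, and $e = (\Lambda,\Theta)$ is a covering pair, then summation over the blocks $\theta \subseteq [u]_\Lambda$ of $\Theta$ gives
\[
\mu([u]_\Lambda) = \sum_\theta \mu(\theta) = W_{\E,\Lambda}(u) \sum_\theta w(e,\theta) = W_{\E,\Lambda}(u).
\]
So (\ref{eq:marginal}) follows by downward induction. For $\Lambda = \E$ it shows that $\mu$ has total mass $1$.

Assume now $\ci{\Theta_1}{\Theta_2}{\Lambda}$, without loss of generality with $\Lambda \leq \Theta_1,\Theta_2$. If $u$ and $v$ lie in one block of $\Lambda$, then the row of $u$ intersects the column of $v$, so $u$ and $v$ lie in one block of $\Theta_1 \wedge \Theta_2$. Hence $\Lambda = \Theta_1 \wedge \Theta_2$, and L1 gives
\[
W_{\Lambda,\Theta_1} = W_{\Theta_2,\Theta_1 \vee \Theta_2}.
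\]
Let $R$ be a row and $C$ a column of a block $B$, and evaluate this identity at a point of $R \cap C$. By (\ref{eq:marginal}) we get $\mu(R)/\mu(B) = \mu(R \cap C)/\mu(C)$. So $\mu$ is a Haar measure.

Conversely, let $\mu$ be a Haar measure. For a step $(e,\theta)$ in the fork of $e$ at $\lambda$ put
\begin{equation} \label{eq:inverse}
w(e,\theta) = \mu(\theta)/\mu(\lambda).
\end{equation}
These numbers are positive and add up to $1$ over each fork. The two steps in (\ref{eq:colour}) get the same number, by (\ref{eq:haar}) for $\ci{\Theta}{\Lambda'}{\Lambda}$. So $w$ is a weighting, and its product (\ref{eq:product}) telescopes to $\mu(u)$. On the other hand, by (\ref{eq:marginal}) every weighting is recovered from its measure through (\ref{eq:inverse}). Both maps are continuous. The last assertion follows from (\ref{eq:simplex}).
\end{proof}

By Lemma \ref{le:fork}, forks with a common colour have the same size. So giving equal weights to the steps of each fork is a weighting. We call the corresponding Haar measure \textit{canonical}. It is given by
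\begin{equation} \label{eq:canonical}
\mu(u) = \frac{1}{n_1(u) \cdots n_h(u)},
\end{equation}
where $n_i(u)$ is the number of blocks of $\Gamma_i$ inside $[u]_{\Gamma_{i-1}}$. In Example \ref{ex:five} its values are $\frac14,\frac14,\frac14,\frac18,\frac18$.

The canonical measure also settles the case of infinite families. In an arbitrary commutative f.c.f with bottom frame $\E$, as defined by \citet{kohlas18}, the frames are still finite sets, and the coarsenings of any one frame form a finite commutative f.c.f.

\begin{theorem} \label{th:algebra}
On every commutative f.c.f, finite or infinite, the probability potentials form an information algebra under the following additive transport. To go from $\Theta$ to $\Lambda$, descend along any maximal chain from $\Theta$ to $\Theta \wedge \Lambda$, taking at each covering pair the arithmetic mean over each fork, and then multiply by $\mathbf{1}_\Lambda$.
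\end{theorem}

\begin{proof}
In a finite family take the transport (\ref{eq:mean}) of the canonical measure. Along a covering pair it is the arithmetic mean over each fork, by (\ref{eq:inverse}). By A4 and A3 we have $t_\Lambda(p) = t_{\Theta \wedge \Lambda}(p) \cdot \mathbf{1}_\Lambda$, and by Lemma \ref{le:basic} the first factor can be computed along any chain. So this transport is the operation described. The description refers only to frames below $\Theta \vee \Lambda$. In an infinite family, each instance of an axiom involves finitely many frames, and so it can be checked in the finite family of the coarsenings of their join.
\end{proof}

\begin{example} \textit{Algebras with Permuting Congruences:}
The congruences of a finite algebra with a Mal'cev term commute, so they form a commutative f.c.f. Their classes need not have equal sizes. By (\ref{eq:canonical}), every such algebra nevertheless carries a canonical positive distribution under which any two congruences are conditionally independent, given the congruence they generate. By (\ref{eq:marginal}), surjective homomorphisms take canonical distributions to canonical distributions. For groups this is the uniform distribution.
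\end{example}

\section{General Families of Compatible Frames} \label{sec:general}

\subsection{Families with Few Generators}

If $\F$ is generated by two frames, then the uniform distribution is a Haar measure. Indeed, (\ref{eq:haar}) is void unless $\Theta_1 \vee \Lambda$ and $\Theta_2 \vee \Lambda$ are incomparable. In that case they are the two generators, $\Lambda = \E$, and $U$ is their Cartesian product. Three generators can already exclude every Haar measure.

\begin{example} \textit{Nine Points:}
Let $U = \{1,2,3\}^2$ and $S = \{(1,1),(2,1),(2,2),(3,3)\}$. Any two of the two coordinate partitions and $\{S,U \setminus S\}$ are independent given $\E$. A Haar measure of the family they generate would be a product $\xi \otimes \eta$ under which $S$ is independent of the first coordinate. Then $\eta(1) = \mu(S) = \eta(1) + \eta(2)$, contrary to positivity. Sets independent of both coordinates are studied, for another purpose, by \citet{janvresse07}.
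\end{example}

We shall use families of the following kind.

\begin{lemma} \label{le:three}
Let $U$ be a proper subset of a product of three finite sets which projects onto the product of any two of them. Assume that for each coordinate there are two points of $U$ which differ only in this coordinate. Then the Haar measures of the f.c.f generated by the three coordinate partitions are exactly the distributions with support $U$ under which the coordinates are pairwise independent.
\end{lemma}

\begin{proof}
For $I \subseteq \{1,2,3\}$ let $\Theta_I$ be the partition by the coordinates in $I$. Assume $\ci{\Theta_I}{\Theta_J}{\Theta_K}$. We may suppose that $I$ and $J$ are disjoint from $K$. We may also suppose that they are nonempty, since otherwise (\ref{eq:haar}) is void.

If $i \in I \cap J$, take two points differing only in coordinate $i$. They lie in one block of $\Theta_K$, but the row of the first does not intersect the column of the second. So $I,J,K$ are pairwise disjoint. Suppose that they cover $\{1,2,3\}$. The sets $I \cup K$ and $J \cup K$ have at most two elements. Hence any triple of the full product determines a row and a column of one block, and their common point is this triple. This is impossible, as $U$ is a proper subset.

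There remains the case where $K$ is empty and $I,J$ are distinct singletons. These independences do hold in the family, and (\ref{eq:haar}) for them is pairwise independence.
\end{proof}

\subsection{Universality of Three Frames}

A \textit{quadratic system} $Q$ consists of $m$ equations in variables $x_1,\ldots,x_n$, where each side of each equation is a sum of monomials $x_v x_w$. Repeated monomials and $v = w$ are allowed. Let $V(Q)$ be the set of solutions with all $x_v > 0$ and $x_1 + \cdots + x_n = 1$.

\begin{theorem} \label{th:universal}
From a quadratic system $Q$ one can construct in polynomial time an f.c.f $\F_Q$, generated by three frames of which one has four elements, and a linear map $\rho$ with integer coefficients such that
\begin{enumerate}
\item $\rho$ maps the set of Haar measures of $\F_Q$ into $V(Q)$,
\item this map is surjective and has a continuous section,
\item this map is a homotopy equivalence.
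\end{enumerate}
\end{theorem}

\begin{proof}
Number all occurrences of monomials in $Q$ by $1,\ldots,s$. Put $L = \max(s,8)$, $D = (m+1)L$ and
\[
A = \{1,\ldots,n\} \times \{0,\ldots,m\} \times \{1,\ldots,L\}.
\]
We regard the $D$ elements $(v,j,i)$ with a given $v$ as copies of the variable $x_v$. Let $A_j$ be the set of elements with middle entry $j$. Let $\sigma$ be the permutation of $A$ which keeps $v$ and moves $(j,i)$ to its lexicographic successor, with $(m,L)$ going to $(0,1)$. It permutes the copies of each variable cyclically and always changes the last entry.

Define a set $P \subseteq A \times A$ with one pair for each occurrence of a monomial. If occurrence number $i$ is $x_v x_w$ and belongs to equation $j \in \{1,\ldots,m\}$, this pair is
\[
\big((v,j,i),(w,0,i)\big) \text{ for the left side}, \qquad \big((v,0,i),(w,j,i)\big) \text{ for the right side}.
\]
Each element of $A$ is the first member of at most one pair of $P$, and the second member of at most one. Put
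\begin{align*}
G_1 &= \{(a,a) : a \in A\}, & G_2 &= \{(a,\sigma a) : a \in A\}, \\
G_3 &= P \cup \bigcup_{j=0}^m (A_j \times A_j), & G_4 &= (A \times A) \setminus P.
\end{align*}
The sets $P$, $G_1$, $G_2$ are pairwise disjoint, and $P$ meets no $A_j \times A_j$. Let
\[
U = \{(a,b,z) \in A \times A \times \{1,2,3,4\} : (a,b) \in G_z\},
\]
and let $\F_Q$ be generated by the coordinate partitions of $U$. Let $\rho(\mu)_v$ be the probability that the first coordinate is a copy of $x_v$.

We have $G_3 \cup G_4 = A \times A$, and each $G_z$ contains the graph of a permutation of $A$. So $U$ projects onto the product of any two factors, and it is clearly a proper subset. The point $(a,a,4)$ differs in just one coordinate from each of $(\sigma^{-1}a,a,4)$, $(a,\sigma a,4)$ and $(a,a,1)$. Hence Lemma \ref{le:three} applies.

1.) Let $\mu$ be a Haar measure, let $\xi,\eta,\zeta$ be the distributions of the three coordinates, and let $x = \rho(\mu)$. The third coordinate is independent of each of the other two. Therefore
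\[
\xi(a)\zeta(1) = \mu(a,a,1) = \eta(a)\zeta(1), \qquad \xi(a)\zeta(2) = \mu(a,\sigma a,2) = \eta(\sigma a)\zeta(2).
\]
So $\xi = \eta$ is invariant under $\sigma$, that is,
\begin{equation} \label{eq:xi}
\xi(v,j,i) = \eta(v,j,i) = x_v/D.
\end{equation}
A pair $(a,b) \in P$ lies in $G_3$ only. If it belongs to the monomial $x_v x_w$, then the independence of the first two coordinates gives $\mu(a,b,3) = x_v x_w/D^2$. Further, for $j \geq 1$,
\[
\mu(A_j \times A \times \{3\}) = \xi(A_j)\zeta(3) = \mu(A \times A_j \times \{3\}).
\]
Subtract $\mu(A_j \times A_j \times \{3\})$ and multiply by $D^2$. What remains is equation $j$ of $Q$. So $x \in V(Q)$.

2.) Let $x \in V(Q)$ and define $\xi$ by (\ref{eq:xi}). Then $\xi(a) \leq 1/D$ and $\xi(A_j) = L/D$. Put
\[
\alpha(a) = \frac{2\xi(a)}{D} - \sum_{b : (a,b) \in P} \xi(a)\xi(b), \qquad
\beta(b) = \frac{2\xi(b)}{D} - \sum_{a : (a,b) \in P} \xi(a)\xi(b).
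\]
Each sum has at most one term, so both $\alpha$ and $\beta$ lie between $\xi/D$ and $2\xi/D$. In particular, the sum $\alpha(A_j)$ of $\alpha$ over $A_j$ is at least $L/D^2$. For $j \geq 1$, equation $j$ says that $\alpha(A_j) = \beta(A_j)$. Since $\alpha(A) = \beta(A)$, this holds for $j = 0$ too. With $\varepsilon = x_1 \cdots x_n/(4D)$ define
\begin{align*}
\mu(a,a,1) = \mu(a,\sigma a,2) &= \varepsilon\,\xi(a) && \text{for } a \in A, \\
\mu(a,b,3) &= \xi(a)\xi(b) && \text{for } (a,b) \in P, \\
\mu(a,b,3) &= \alpha(a)\beta(b)/\alpha(A_j) && \text{for } a,b \in A_j, \\
\mu(a,b,4) &= \xi(a)\xi(b) - \textstyle\sum_{z=1}^3 \mu(a,b,z) && \text{for } (a,b) \notin P,
\end{align*}
where $\mu$ is zero outside $U$. The first three lines are positive. We have $\varepsilon \leq \xi(b)/4$ for all $b$, and
\[
\frac{\alpha(a)\beta(b)}{\alpha(A_j)} \leq \frac{4\,\xi(a)\xi(b)}{L} \leq \frac{\xi(a)\xi(b)}{2}.
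\]
Since $G_1$ and $G_2$ are disjoint, the last line is at least $\xi(a)\xi(b)/4$. So $\mu$ has support $U$.

By construction $\sum_z \mu(a,b,z) = \xi(a)\xi(b)$ for all $a,b$. Put $\zeta(1) = \zeta(2) = \varepsilon$ and $\zeta(3) = 2/D$. For $z \leq 3$ the definitions and $\alpha(A_j) = \beta(A_j)$ give
\[
\sum_b \mu(a,b,z) = \xi(a)\zeta(z), \qquad \sum_a \mu(a,b,z) = \xi(b)\zeta(z).
\]
By subtraction the same holds for $z = 4$, with $\zeta(4) = 1 - 2\varepsilon - 2/D$. Hence the coordinates are pairwise independent. So $\mu = \mu_x$ is a Haar measure with $\rho(\mu_x) = x$, and it depends continuously on $x$.

3.) On a fibre of $\rho$, the distributions $\xi$ and $\eta$ of a Haar measure are fixed by (\ref{eq:xi}). All three independence conditions are then linear in $\mu$, so the fibre is convex. Therefore $(1-\tau)\mu + \tau\mu_{\rho(\mu)}$, $0 \leq \tau \leq 1$, is a deformation retraction of the set of Haar measures onto the image of the section.
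\end{proof}

The class $\exists\mathbb{R}$ consists of the problems reducible in polynomial time to the existential theory of the reals. It contains NP. A standard complete problem is the real solvability of a system of equations of the forms
\begin{equation} \label{eq:etr}
y_i = 1, \qquad y_i + y_j = y_k, \qquad y_i\, y_j = y_k,
\end{equation}
see \citet{schaefer17}. In the next theorem an f.c.f is given by a list of its partitions.

\begin{theorem} \label{th:etr}
The following statements hold, already for families generated by three frames.
\begin{enumerate}
\item It is $\exists\mathbb{R}$-complete to decide whether an f.c.f admits an additive transport or, equivalently, a strictly monotone one.
\item Every real algebraic set defined over $\mathbb{Q}$ is homotopy equivalent to the set of Haar measures of an f.c.f.
\item There is an f.c.f which admits an additive transport, but none with rational coefficients.
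\end{enumerate}
\end{theorem}

\begin{proof}
Let $Y \subseteq \mathbb{R}^l$ be the solution set of a system (\ref{eq:etr}). Substitute $y_i = (x_i' - x_i'')/x_0$, multiply each equation by $x_0^2$, expand, and move the negative terms to the other side. This gives a quadratic system $Q$ of linear size. The numbers $y_i$ and $\min(x_i',x_i'')/x_0$ define a homeomorphism of $V(Q)$ onto $Y \times (0,\infty)^l$.

1.) By Theorem \ref{th:strict} the problem is the existence of a Haar measure. It belongs to $\exists\mathbb{R}$, since there are only polynomially many equations (\ref{eq:haar}), and they can be listed in polynomial time. It is hard, since $\F_Q$ has a Haar measure if and only if $Y$ is not empty.

2.) Introducing variables for intermediate results shows that every such set is homeomorphic to a set $Y$. Now apply Theorem \ref{th:universal}.

3.) Apply Theorem \ref{th:universal} to the single equation $x_1x_1 = x_2x_2 + x_2x_2$. Haar measures exist, and each satisfies $\rho(\mu)_1/\rho(\mu)_2 = \sqrt{2}$. So one of the coefficients $\mu(u)$ of $t_\E$ is irrational.
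\end{proof}

In view of Lemma \ref{le:three}, the proof also gives a statement which does not mention frames. It is $\exists\mathbb{R}$-complete to decide whether a given finite ternary relation is the support of three pairwise independent random variables, even if one of them takes only four values.

\subsection{The Family of All Partitions}

If $|U| \leq 4$, then the uniform distribution is a Haar measure for all partitions of $U$, since a block with two rows and two columns must be a square of four points. From five points on, only the max/product algebra remains.

\begin{theorem} \label{th:max}
Let $\F$ be the family of all partitions of a finite set $U$ with $|U| \geq 5$. Then maximization is the only monotone transport on $\F$.
\end{theorem}

\begin{proof}
Let $t$ be a monotone transport. For a nonempty set $S \subseteq U$ let $\Lambda_S$ consist of the block $S$ and singletons, and put $M_S(p) = t_{\Lambda_S}(p)(S)$. Lemma \ref{le:basic} has two consequences. First, $t_\Lambda(p)(S) = M_S(p)$ for every frame $\Lambda$ having $S$ as a block. Second, $M_S(p)$ does not change if $p$ is replaced on a nonempty subset $S'$ of $S$ by the constant $M_{S'}(p)$.

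For disjoint nonempty sets $A,B$ let $x *_{A,B} y$ be the value of $M_{A \cup B}$ at a potential equal to $x$ on $A$ and to $y$ on $B$. Let $A,B,C,D$ be pairwise disjoint and nonempty, with union $S$. Obtain $\Theta_1$ from $\Lambda_S$ by splitting $S$ into $A \cup C$ and $B \cup D$, and $\Theta_2$ by splitting it into $A \cup B$ and $C \cup D$. Then $\ci{\Theta_1}{\Theta_2}{\Lambda_S}$. By A4, $t_{\Theta_2}(p)$ is constant on $S$ whenever $d(p) = \Theta_1$. This means that
\begin{equation} \label{eq:star}
*_{A,B} = *_{C,D}.
\end{equation}
Since $|U| \geq 5$, two pairs of points are either disjoint or both disjoint from a third pair. So all operations $*_{\{u\},\{v\}}$ are one and the same commutative operation $*$. By (\ref{eq:star}) we also have $*_{\{u,v\},\{w\}} = *$ for distinct $u,v,w$.

Put $c = 1 * 0$. By Lemma \ref{le:basic}, $c > 0$ and $x * 0 = cx$. Let $p$ have the values $1,0,0$ at $u,v,w$. Computing $M_{\{u,v,w\}}(p)$ by a replacement on $\{u,v\}$ gives $c * 0 = c^2$. A replacement on $\{v,w\}$ gives $0 * 1 = c$. Hence $c = 1$. For $x \geq y$, monotonicity now yields
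\[
x = x * 0 \leq x * y \leq x * x = x.
\]
So $*$ is the maximum. Consequently $M_S(p)$ does not change if the values at two points of $S$ are both replaced by the larger one. Repeating this makes $p$ constant on $S$, and we obtain $M_S(p) = \max_{u \in S} p(u)$.
\end{proof}

\section{Conclusion}

Whether probability potentials form an information algebra with a strictly monotone transport depends on the frames, and for finite families the answer is the existence of a Haar measure. On commutative families summation can always be repaired: it suffices to average along covering pairs. On general families no simple criterion can be expected, since three frames encode arbitrary real polynomial equations. If all partitions of five or more points are admitted as frames, maximization is forced. We do not know whether Theorem \ref{th:etr} remains true if one of the three generating frames has only two elements.

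\end{document}
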